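# AnchoredFilter: Lossless Chaining with Constant Expected Bit Probes for Locally Samplable Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The chain rule of Li et al. splits a membership problem into stages without losing information. It assumes uniformly random keys, and the filters built from it still waste a constant fraction of their space. We address both issues for exact membership.

Call a distribution μ on subsets of a universe of size u *local* if u decision trees can generate a sample while reading O(u) random bits in total, with probability 1 − o(1). We prove that, outside a family of μ-mass o(1), every set S can be stored in any table of m = Ω(u) bits with m ≥ log(1/μ(S)) + r. Construction fails with probability O(2^{−r} + 1/u), and a uniformly random query reads O(1) **bits** in expectation. At a fixed failure probability, the overhead is thus a constant number of bits for the whole table. The keys need not be independent, stationary or Markov.

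The theorem applies to dictionaries of every fixed density and to weakly interacting Markov random fields on bounded-degree graphs. Exactness is essential: at fixed density and fixed false positive rate in (0,1), constant probe cost forces linear overhead. We work in the bit-probe model, with free hash functions and free computation. The general encoder is an exhaustive search.

## 1 Introduction

A membership filter stores a set S of n items from a universe of u = (1+λ)n items. It accepts every item of S and at most an ε fraction of the others. Extending Carter et al. [2], Li et al. [1] showed that the optimal space is nf(ε,λ) + o(n) bits, where

$$f(\epsilon,\lambda)=f(0,\lambda)-f(0,\epsilon\lambda),\qquad f(0,\lambda)=(1+\lambda)H\Big(\frac1{1+\lambda}\Big).$$

They deduced the chain rule f(ε,λ) = f(ε′,λ) + f(ε/ε′, ε′λ). Their ChainedFilter gives each stage its own Bloomier Filter and stores a dictionary within 26% of the bound.

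Two questions remain. The first is whether a filter that reads only a few bits can be as lossless as the identity itself. In earlier constructions, the number of bits read grows as the overhead shrinks (Section 6). The second, raised in [1, §5.5], is what becomes of the chain rule when the keys follow another distribution.

We approach both through one principle: **a set that can be sampled locally can be stored locally, at its information content.** The sampler may have many stages and may waste most of its random bits. Neither affects the leading size of the table, because all stages share one table and pay only for the probability of the final outcome.

The result has limits. It concerns static sets and tables of Ω(u) bits. It counts probes rather than time, and its general constants are very large. Its probe bound holds in expectation, and Viola's lower bound [5] excludes a deterministic worst-case version already at density 1/3. We do not determine the optimal space of *approximate* filters for correlated keys.

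**Paper Organization and Key Contributions.**

**(A, §2–§3)** We interpret the chain rule as a statement about events on a random tape. A Bloomier-style table can simulate any event A in about (1+δ) log(1/Pr[A]) bits, with O(log(1/δ)) probes per tape bit. If A has linearly many *anchors*, the factor 1+δ disappears and the expected probe cost stays constant.

**(B, §4)** We plant anchors in an arbitrary local sampler without changing its output distribution. This gives AnchoredFilter and our main result, Theorem 4.1. We also show that stand-alone approximate filters admit no such result.

**(C, §5)** We apply these theorems to dictionaries, correlated keys, approximate filters stored with a payload, and random access Huffman coding. The last application has a polynomial-time encoder.

## 2 Chain Rule for Samplers

### 2.1 Definition and Notations

| Symbol | Description |
|---|---|
| u, n | Sizes of the universe and of S |
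| μ | Distribution of S |
| y | Infinite tape of independent fair bits |
| z, m | The table and its length in bits |
| N | Number of anchors |
| H | Entropy; H(p) is binary entropy, and log has base 2 |

A **filter** has a constructor and a query algorithm, which share fully random hash functions. Given S, the constructor writes z ∈ {0,1}^m or reports failure. A query adaptively probes single bits of z, called cells. The filter is **exact** if every successful construction answers all u queries correctly.

The **probe cost** on S is the expected number of probes of a uniformly random query. A failed construction makes no probes. When the failure probability is at most 1/2, conditioning on success at most doubles this expectation.

A **sampler** has one decision tree for each item x. The trees read a common tape y and halt almost surely. Tree x reads t_x(y) bits and decides whether x ∈ S.

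**Definition 2.1.** A distribution μ is **(t,η)-local** if it is the output distribution of a sampler with Pr[Σ_x t_x(y) > tu] ≤ η.

There is no restriction on how many trees may read the same tape bit.

### 2.2 Space Lower Bound

Our benchmark is the standard counting bound.

**Proposition 2.2.** For S ∼ μ and every r, an exact m-bit filter fails with probability at least Pr[log(1/μ(S)) > m + r] − 2^{−r}, whatever its probe cost.

*Proof.* Fix the hash functions. At most 2^m sets can be represented. Those among them with μ(S) < 2^{−m−r} have total mass at most 2^{−r}. ∎

### 2.3 Chain Rule

For a measurable set A of tapes, let cost(A) = log(1/Pr[A]). Then

$$\mathrm{cost}(A_1\cap A_2)=\mathrm{cost}(A_1)+\mathrm{cost}(A_2\mid A_1).\tag{1}$$

The chain rule of [1] is an instance. Fix ε < 1 and λ, and round ελn down to an integer. Give each item x a uniform real θ_x ∈ [0,1), written on its own part of the tape. Let τ = (1+ελ)/(1+λ) and T = {x : θ_x < τ}. Comparing θ_x with τ digit by digit reads a geometric number of bits with mean 2.

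Let A_S^ε be the event that S ⊆ T and |T| = τu. Since Pr[|T| = τu] ≥ 1/(u+1),

$$\mathrm{cost}(A_S^\epsilon)=\log\frac{\binom un}{\binom{\tau u}{n}}+O(\log n)=nf(\epsilon,\lambda)+O(\log n).\tag{2}$$

For ε′ > ε, the event A_S^{ε′} has probability at least 1/(u+1) given A_S^ε. Applying (1) to these two events therefore splits nf(ε,λ) into the two terms of [1], up to O(log n).

Identity (1) holds for every distribution. Our task is to turn cost into space without losing locality.

## 3 Anchored Table

**Overview.** A Bloomier Filter [3] answers a query with the XOR of a few cells. We use such XORs to produce an entire tape Y(z), and we search for a table z with Y(z) ∈ A. Nearby tables produce nearby tapes, so solutions tend to come in clusters, which wastes space. Anchors break up the clusters.

**Definition 3.1.** An event A is **N-anchored** if any two tapes of A that agree after position N are equal. The first N positions are its **anchors**.

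Thus the anchors may depend on the rest of the tape, provided that they are determined by it.

**Algorithm.** Let h ≥ 1 and m ≤ hN, and put k = ⌈3 log(100eh²)⌉. The hash functions provide the following independent objects:

- for each tape position j, a fair bit o_j and k independent uniform addresses c(j,1), …, c(j,k) ∈ [m];
- an N × m matrix Γ over F₂, each of whose columns is the sum of four independent uniform unit vectors.

Setting (Γz)_j = 0 for j > N, define

$$Y(z)_j=o_j\oplus z_{c(j,1)}\oplus\dots\oplus z_{c(j,k)}\oplus(\Gamma z)_j .$$

An ordinary tape bit takes k probes. An anchor takes at most k + 4h probes in expectation over Γ. Reading the tape requires no knowledge of A.

Let Z be the number of tables with Y(z) ∈ A, and let M = 2^m Pr[A]. If Z ≥ M/2, the constructor outputs one of these tables uniformly at random. Otherwise it fails.

**Theory.** We use the two-function hypercontractive inequality [18, §10.1]. Suppose y is uniform and y′ is obtained by flipping each bit independently with probability (1−ρ)/2, where −1 ≤ ρ ≤ 1. Then any events A, A′ of probability p satisfy

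$$\Pr[y\in A,\ y'\in A']\le p^{2/(1+|\rho|)}.\tag{3}$$

Negative ρ reduces to positive ρ by complementing y′. Infinite tapes follow by approximating the events with events on finitely many bits.

We also need an estimate for sparse matrices, which will be used twice.

**Lemma 3.2.** Let each of the m columns of Γ be the sum of four unit vectors. Suppose all 4m unit vectors are drawn independently from one distribution, under which two draws coincide with probability at most q. Put ψ(v) = max_b Pr[Γv = b].

(a) If v has weight |v| ≥ s ≥ 1, then ψ(v) ≤ (4sq)^{2s}.

(b) If s₀ ≤ 1/(100mq²), then Σ_{1≤|v|≤s₀} ψ(v) ≤ 176mq².

*Proof.* Each Fourier coefficient of the law of Γv has the form φ^{4|v|} with φ ∈ [−1,1]. These coefficients are nonnegative and nonincreasing in |v|. Hence ψ(v) = Pr[Γv = 0], and ψ is nonincreasing in |v|.

A sum of 4s unit vectors vanishes only if they split into equal pairs. There are at most (4s)^{2s} pairings, and each works with probability at most q^{2s}. This proves (a).

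The vectors of weight s ≤ s₀ contribute at most

$$(em/s)^s(4sq)^{2s}\le(44mq^2s)^s\le 44mq^2\,s\,2^{-(s-1)}.$$

Summing over s proves (b). ∎

**Theorem 3.3 (Anchored Table).** Let A be an N-anchored event of positive probability, and let m ≤ hN.

(a) The construction fails with probability at most 8/M + C_h/m, where C_h depends only on h.

(b) Let F ≥ 0 be a function of a tape, which may also depend on the addresses and on Γ. Then

$$\mathbb E\big[\mathbf 1_{\rm success}\,F(Y(z))\big]\le 2\,\mathbb E\big[F(y)\mid y\in A\big],$$

where y is a uniform tape independent of the addresses and Γ.

*Proof.* Because of the offsets o_j, for each fixed z the tape Y(z) is uniform and independent of the addresses and Γ. Thus E Z = M. On success, each solution is chosen with probability at most 2/M. Summing over the 2^m tables gives (b).

For (a), we may assume that M ≥ 1 and that m is large in terms of h. Write p = Pr[A], so that p ≥ 2^{−m}. Put α₀ = 1/(100h²) and s₀ = ⌊α₀m⌋. We bound E Z² by grouping pairs of tables according to their difference v.

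*Extreme differences: |v| ≤ s₀ or |v| ≥ m − s₀.* Condition on Y(z) and the addresses. This fixes Y(z⊕v) after position N and leaves the law of Γ unchanged. Since A is anchored, at most one value of Γv puts Y(z⊕v) in A. So both tables are solutions with probability at most pψ(v).

Apply Lemma 3.2 with q = h/m. The vector v = 0 contributes 1 to Σψ(v), and the other vectors of weight at most s₀ contribute at most 176h²/m. The vectors of weight at least m − s₀ contribute at most

$$(em/s_0)^{s_0}(4s_0h/m)^{2s_0}\le 2^{-s_0}.$$

Hence extreme differences contribute at most 2M to E Z².

*Other differences.* Let α = min(|v|, m−|v|)/m, so α > α₀, and let ρ = (1−2α)^k. Given Γ, the tape Y(z⊕v) is obtained from Y(z) by a fixed shift and by independent noise of correlation ±ρ. Apply (3) to A and its shift. Both tables are solutions with probability at most

$$p^{2/(1+\rho)}\le p^2\,2^{2m\rho/(1+\rho)}.$$

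These pairs therefore contribute at most M² times

$$\mathbb E_v\big[\mathbf 1_{\alpha>\alpha_0}\,2^{2m\rho/(1+\rho)}\big],\tag{4}$$

where v is uniform in {0,1}^m.

First take α ≤ 1/4. Since ρ ≤ e^{−2kα}, each weight contributes to (4) at most

$$2^{m\left(H(\alpha)-\frac{1-\rho}{1+\rho}\right)}\le 2^{m(H(\alpha)-\tanh(k\alpha))}.$$

If kα ≤ 2, then tanh(kα) ≥ 0.48kα > α log(e/α₀) ≥ H(α). If kα ≥ 2, then tanh(kα) > 0.96 > H(1/4). So H(α) − tanh(kα) is negative on the compact interval [α₀, 1/4]. These weights contribute 2^{−Ω_h(m)} in total.

Next take α > 1/4. Put x = 1 − 2α < 1/2 and ξ = x√m. Since k ≥ 7,

$$2^{2m\rho}\le e^{mx^4/4}\le 1+\frac{\xi^4}{4m}\,e^{\xi^2/16}.$$

Hoeffding's inequality gives Pr[ξ ≥ w] ≤ 2e^{−w²/2}, so E[ξ⁴e^{ξ²/16}] = O(1). Thus (4) is at most 1 + O_h(1/m).

Altogether, Var Z ≤ 2M + O_h(M²/m). Chebyshev's inequality proves (a). ∎

**Corollary 3.4 (Arbitrary Events).** Let 0 < δ ≤ 1/2, and let A be any event with cost(A) + r + 1 ≤ (1−δ)m. With probability at least 1 − 8·2^{−r} − O_δ(1/m), an m-bit table simulates a tape in A. Each tape bit takes O(log(1/δ)) probes in the worst case, and Theorem 3.3(b) holds.

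*Proof.* Prepend N = ⌈δm⌉ zeros to every tape of A. The new event is N-anchored and has M ≥ 2^r. Apply Theorem 3.3 with h = 1/δ. The anchors are never read. ∎

**Remark.** Conversely, run the queries of an m-bit data structure on a random tape. For each input that the structure represents, the answers are acceptable with probability at least 2^{−m}. This direction underlies Viola's use of sampling lower bounds [6]. Corollary 3.4 shows that it can be reversed, at a factor 1 + O(δ) in space and O(log(1/δ)) in probes, for any static problem with sufficiently large m.

## 4 AnchoredFilter

### 4.1 Key Insight

Corollary 3.4 wastes δm bits because its anchors carry no information. We want anchors that carry information about S itself.

In an exact filter, every answer is constrained. Suppose a small change to the tape flips the answer of one item. Then S determines whether that change was made, so the change can carry one bit. A query can recognize such a switch without knowing S.

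We show that a local sampler of high information content has many switches. Their locations vary with the tape, so each switch also serves the stretch of unusable locations just before it.

**Theorem 4.1 (Main Theorem).** For every t ≥ 1 and γ ∈ (0,1) there are constants C, c > 0 with the following property. Let μ be (t,η)-local on a universe of size u ≥ C, and let m ≥ γu. Then there are an exact m-bit filter and a family ℰ with μ(ℰ) ≤ 2η + 2^{−cu} such that, for every S ∉ ℰ with μ(S) > 0,

$$\Pr[\text{construction fails}]\le C\Big(\frac{2^{-m}}{\mu(S)}+\frac1u\Big),\qquad \text{probe cost}\le C.$$

For S ∼ μ, the failure probability is therefore at most

$$\Pr[\log(1/\mu(S))>m-r]+2\eta+O(2^{-r}+1/u)\tag{5}$$

for every r. When η = o(1), this matches Proposition 2.2 up to a shift of 2r bits and an error of O(2^{−r}) + o(1).

If m ≥ u, a bitmap suffices, so assume m < u. In Sections 4.2–4.4, constants depend only on t and γ.

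### 4.2 Finding Switches

Call a tape **cheap** if Σ_x t_x(y) ≤ tu. Choose an integer L ≥ 2t with H(t/L) + t/L ≤ γ/16, and put

$$W=2^L,\qquad D=\lceil 16W/\gamma\rceil,\qquad K=WD+1,\qquad \beta=\frac{\gamma\,2^{-W}}{16K}.$$

Let V_x be the set of tape positions that tree x can read in its first L steps. Then |V_x| < W. A position is **heavy** if it lies in more than D of the sets V_x. There are at most γu/16 heavy positions.

Let B_x be the set of non-heavy positions in V_x. Each B_x meets at most WD others. We can therefore color the items with K colors so that items of the same color have disjoint sets B_x.

Fix the heavy bits. An item x is **open** if there are two assignments w_x⁰ and w_x¹ to B_x on which tree x halts within L steps, with answers 0 and 1 respectively. Choose such a pair as a function of the heavy bits in V_x.

An open item is **active** on y if y restricted to B_x equals w_x⁰ or w_x¹. Reading V_x decides whether x is active.

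**Lemma 4.2.** There is a family ℰ with μ(ℰ) ≤ 2η + 2^{−cu} such that every S ∉ ℰ with μ(S) > 0 satisfies one of the following.

(i) μ(S) ≥ 2^{−m/2}, and the cheap tapes that generate S have probability at least μ(S)/2.

(ii) For some color, the cheap tapes that generate S and have at least βu active items of that color have probability at least μ(S)/(2K).

*Proof.* Call a tape *rich* if some color has at least βu active items. Call it *bad* if it is not cheap, or if it is not rich and generates a set of mass below 2^{−m/2}.

Suppose the heavy bits leave at least γu/16 items open. Some color then has at least γu/(16K) open items. Given the heavy bits, these are active independently, each with probability at least 2·2^{−W}. The expected number of active ones is at least 2βu. By Chernoff's bound, the tape is rich except with probability e^{−βu/4}.

Now consider cheap tapes with fewer than γu/16 open items. The generated set is determined by three pieces of data:

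- the heavy bits;
- the answers of the open items;
- the identities and answers of the at most tu/L items that need more than L steps.

Indeed, every remaining item halts within L steps and is not open, so the heavy bits determine its answer. Each piece has at most 2^{γu/16} possibilities, so these tapes generate at most 2^{3γu/16} sets. The sets among them of mass below 2^{−m/2} have total mass at most 2^{−5γu/16}.

A tape is therefore bad with probability at most η + e^{−βu/4} + 2^{−5γu/16}. Let ℰ consist of the sets that receive more than half of their mass from bad tapes. Then μ(ℰ) is at most twice this probability.

For S ∉ ℰ, case (i) holds if μ(S) ≥ 2^{−m/2}. Otherwise cheap rich tapes supply at least half of μ(S), and one of the K colors gives (ii). ∎

### 4.3 Planting Anchors

Fix a color. From now on, "active" means active and of that color. Let N = ⌊β²u/30⌋.

**Algorithm.** A new hash function R places the u items on a ring of u slots in uniformly random order. It also assigns four independent uniform slots, called *marks*, to each index j ∈ [N].

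The active items cut the ring into arcs. The **arc** of an active item consists of its own slot and the run of inactive slots immediately before it.

For a ∈ {0,1}^N and an active item x, let b_x(a) be the XOR of a_j over all marks in the arc of x, where j is the index of the mark. Marks are counted with multiplicity. For a fixed active set, a ↦ b(a) is linear.

Define the tape Φ(a,y) from y as follows: for each active x with b_x(a) = 1, exchange w_x⁰ and w_x¹ on B_x.

The exchanges act on disjoint blocks, and they preserve the heavy bits and the active set. This gives two facts.

- **(P1)** For fixed a and R, the map y ↦ Φ(a,y) is an involution involving finitely many positions. It preserves the uniform distribution.
- **(P2)** The answer of an active item x on Φ(a,y) is its answer on y, XORed with b_x(a).

**Lemma 4.3.** Fix a set of ν ≥ βu active items. Over the choice of R, each active item has expected arc length at most 1/β. The map a ↦ b(a) is injective with probability 1 − O(1/u).

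*Proof.* By symmetry, each expected arc length is u/ν.

Starting from a fixed active item, the arc lengths g₁, …, g_ν form a uniform composition of u into ν positive parts. This is the law of independent geometric variables of parameter ν/u, conditioned on having sum u. The conditioning event has probability

$$\frac{\nu}{u}\Pr[\mathrm{Bin}(u,\nu/u)=\nu]\ge\frac{\beta}{u+1}.$$

For the independent variables, Σg_i² has mean at most 2u/β² and fourth central moment O(u²). It exceeds 3u/β² with probability O(u^{−2}). After conditioning, this probability is O(1/u).

Outside that event, two marks fall in the same arc with probability at most q = 3/(β²u). The matrix of b has N columns and has the form required by Lemma 3.2. Since Nq ≤ 1/10, we may take s₀ = N. A nonzero kernel vector exists with probability at most 176Nq² = O(1/u). ∎

### 4.4 Proof of the Main Theorem

Reserve ⌈log(K+1)⌉ cells for a header, which every query reads. It records either case (i) of Lemma 4.2 or the color in case (ii). Let m′ = m − O(1) be the number of remaining cells.

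*Case (i).* The cheap tapes that generate S form an event of cost at most m/2 + 1. Apply Corollary 3.4 to the m′ cells, with δ = 1/4 and r = m/5. Each query runs its sampler tree on the simulated tape. The failure probability is O(1/u), and the probe cost is O(1) because the tape is cheap.

*Case (ii): construction.* Let A be the event given by Lemma 4.2(ii). Regard (a,y) as a single tape whose first N bits are a. Define

$$A_R=\{(a,y):\ \Phi(a,y)\in A,\ \text{and } b \text{ is injective for the active set of } y\}.$$

This event is N-anchored. If (a,y) and (a′,y) both lie in A_R, then Φ(a,y) and Φ(a′,y) both generate S. By (P2), b(a) = b(a′), and injectivity gives a = a′.

By (P1) and Lemma 4.3, the nonnegative quantity Pr[A] − Pr[A_R] has expectation O(Pr[A]/u) over R. By Markov's inequality, with probability 1 − O(1/u),

$$\Pr[A_R]\ge\Pr[A]/2\ge\mu(S)/(4K).\tag{6}$$

If the first inequality is false, the constructor fails. Otherwise it applies Theorem 3.3 to A_R on the m′ cells, with h = 31/β². Here M = Ω(2^m μ(S)), which gives the claimed failure probability.

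A query runs its sampler tree on Φ(a,y), where (a,y) = Y(z). That tape generates S, so the filter is exact.

*Case (ii): probe cost.* To read position j of Φ(a,y), first read y_j. This suffices unless j ∈ B_x for an item x of the chosen color. In that case:

1. Read V_x to decide whether x is active.
2. If it is, walk backwards to the previous active item, reading at most W tape bits per slot.
3. Read the anchors that have marks in this arc, compute b_x(a), and apply the exchange if needed.

The number of probes has an upper bound that depends only on j, the active set, R and Γ. Fix j and an active set of size at least βu. By Lemma 4.3, the expectation of this bound over R and Γ is at most

$$C_1=k+kW\Big(1+\frac1\beta\Big)+\frac{4N}{\beta u}(k+4h)=O(1).$$

Let F be the sum of these bounds over all tape reads made by the u queries. Theorem 3.3(b) and (6) give

$$\mathbb E[\mathbf 1_{\rm success}F]\le\frac{4}{\Pr[A]}\,\mathbb E\big[F\cdot\mathbf 1_{\Phi(a,y)\in A}\big],$$

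where (a,y) on the right is uniform and independent of the hash functions.

By (P1), the tape Φ(a,y) is uniform and independent of R and Γ. It determines the active set and the positions that the trees read. When it lies in A, there are at most tu reads and at least βu active items. The right side is therefore at most 4C₁tu. Dividing by u and adding the header proves Theorem 4.1. ∎

**Remark.** The probe constant in this proof is doubly exponential in (t/γ) log(2/γ). When a problem supplies its own anchors, Theorem 3.3 applies directly and the constants are far smaller (Sections 5.3 and 5.4).

### 4.5 Limitation of Approximate Stages

Property (P2) produces anchors because S fixes every answer. An approximate filter is free to accept some negative items, and this freedom has a price. The next proof adapts the idea of counting cells missed by truncated queries from Hu et al. [13]. Their filter bound requires ε ≥ n²/u, which excludes constant λ.

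**Theorem 4.4 (Limitation).** Fix 0 < ε < 1, λ > 0 and t ≥ 1, and let S be a uniform n-set. Suppose an m-bit filter is constructed successfully with probability at least 1/2. Suppose that, given success, it has no false negatives, its expected false positive rate is at most ε, and a uniformly random query makes at most t probes in expectation. Then

$$m\ge nf(\epsilon,\lambda)+n\,2^{-O(t)}-O(\log n),$$

where the constants depend only on ε and λ.

*Proof.* Condition on success throughout, and write f = f(ε,λ) > 0. Let G denote the hash functions and z the table. Conditioning at most doubles the density of (S,G), so H(S | G) ≥ log C(u,n) − 1. Put

$$\Lambda=m+nf(0,\epsilon\lambda)-H(S\mid G)\le m-nf+O(\log n).$$

We will show that Λ ≥ n2^{−O(t)}.

For L ≤ ∞, let T_L(z) consist of the items that are accepted or whose queries need more than L probes. Then S ⊆ T_L(z) and E|T_L(z)| ≤ (1+ελ)n + tu/L.

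Let σ = 1/(1+ελ) and κ = 1 − σ. Let Q_L(· | z) be the law of a subset of T_L(z) that keeps each item independently with probability σ. Then

$$\mathbb E\log\frac1{Q_L(S\mid z)}\le nf(0,\epsilon\lambda)+\frac{tu}{L}\log\frac1\kappa.\tag{7}$$

We draw two consequences. First, H(S | z,G) ≥ H(S | G) − m. Taking L = ∞ in (7), the law of S given (z,G) has average relative entropy at most Λ from Q_∞(· | z). In particular Λ ≥ 0, so m ≥ nf/2 for large n.

Second, 2^{−m} Σ_{z′} Q_L(· | z′) is a probability distribution given G. Its cross entropy with S is at least H(S | G). Together with (7), this gives

$$\mathbb E\log\frac{\sum_{z'}Q_L(S\mid z')}{Q_L(S\mid z)}\le\Lambda+\frac{tu}{L}\log\frac1\kappa.\tag{8}$$

Now truncate every query after L < ∞ probes, and put D = ⌈4tu/(nf)⌉ = O(t). A cell is *light* if at most D truncated queries probe it on z. The expected number of light cells is at least m − tu/D ≥ nf/4. Let F count the light cells that no truncated query of S probes.

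Under Q_∞(· | z), each light cell is counted with probability at least κ^D. Changing one item of S changes F by at most L.

Marton's inequality [19] states that a law on u bits with relative entropy Λ′ from a product law can be coupled with that law at expected Hamming distance at most √(uΛ′). With Jensen's inequality, it gives

$$\mathbb E F\ge\kappa^D nf/4-L\sqrt{u\Lambda}.$$

Flip any j of the F counted cells. This changes at most Dj truncated queries, none of them in S. The new table z′ therefore satisfies Q_L(S | z′) ≥ κ^{Dj} Q_L(S | z). Summing over all such flips, the left side of (8) is at least E F · log(1+κ^D) ≥ κ^D E F.

Choose L = 2^{O(t)} so that the last term of (8) is at most κ^{2D}nf/8. Then

$$\kappa^{2D}nf/8\le\Lambda+L\sqrt{u\Lambda},$$

which yields Λ ≥ n2^{−O(t)}. ∎

**Remark.** At constant probe cost and fixed λ, a stand-alone approximate first stage must waste Ω(n) bits. The complete exact problem need not, as we show next.

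## 5 Applications

### 5.1 Static Dictionary

**Corollary 5.1.** Fix λ > 0. Every n-set in a universe of size (1+λ)n can be stored exactly in ⌈nf(0,λ)⌉ + r bits, with failure probability O(2^{−r} + 1/n). Each query makes O(1) expected bit probes. The constants depend only on λ.

*Proof.* Include each item independently with probability p = 1/(1+λ), using the comparisons of Section 2.3. This distribution μ is (3, 2^{−Ω(u)})-local. Every n-set has mass 2^{−nf(0,λ)}, and together the n-sets have mass at least 1/(u+1).

Permute the universe at random and apply Theorem 4.1 with γ = H(p)/2. The image of S lies in ℰ with probability at most (u+1)μ(ℰ) = 2^{−Ω(u)}. Given that image, a fixed query is uniform among the positive items or among the negative items. Its expected cost is at most C/min(p, 1−p). ∎

In the bit-probe model, the 26% overhead of [1] thus becomes r + 1 bits in total.

### 5.2 Correlated Keys

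**Modeling.** Let the items be the vertices of a graph of maximum degree at most d, where d ≥ 1. Suppose the conditional probability of x ∈ S, given all other items, is a function π_x of the neighbors of x. Call μ **weakly interacting** if each π_x takes its values in an interval [p_x, p′_x] of length at most 1/(2d).

Examples include Ising models at sufficiently high temperature and hard-core models of fugacity at most 1/(2d). The graph may be an expander, in which case it cannot be cut into small pieces by removing few edges.

**Corollary 5.2.** Fix d and γ ∈ (0,1). For every weakly interacting μ and every m ≥ γu, there is an exact m-bit filter with expected probe cost O(1) on S ∼ μ. For every r, it fails with probability at most

$$\Pr[\log(1/\mu(S))>m-r]+O(2^{-r})+o(1).$$

*Proof.* We use coupling from the past for high-noise fields [20]. Sweep through the items repeatedly, from time −∞ to time 0. Each update of an item x has its own uniform real θ, and it includes x exactly when θ < π_x.

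To evaluate an update, compare θ with p_x and p′_x. Only if θ lies between them do we recursively evaluate the latest earlier updates of the neighbors and then compare θ with π_x. Tree x evaluates the last update of x.

There are at most d^ℓ recursion paths of length ℓ, and each is followed with probability at most (2d)^{−ℓ}. So the trees halt almost surely. If we start the sweeps from a sample of μ at time −T, the final state has law μ. It agrees with the trees unless some recursion reaches time −T. Letting T → ∞ shows that the output law is μ.

Each update makes at most three comparisons, and each threshold is independent of that update's θ. The cost of these comparisons is also independent of the later updates on a path leading to it. Hence E t_x ≤ 6 Σ_ℓ 2^{−ℓ} = 12. For some q > 1 depending only on d, Minkowski's inequality gives

$$\|t_x\|_q\le O(1)\sum_\ell d^\ell(2d)^{-\ell/q}=O(1).$$

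For fixed J, the variable t_x·1[t_x ≤ J] depends only on updates within graph distance J of x. The sum of these variables has variance O_{J,d}(u). The rest of Σt_x has mean O(J^{1−q}u). Apply Chebyshev's and Markov's inequalities, and let u and then J tend to infinity. This gives Pr[Σt_x > 14u] = o(1).

So μ is (14, o(1))-local, and (5) applies. We let the constructor fail on ℰ. ∎

**Remark.** Locality survives any post-processing in which each output reads O(1) items and each item feeds O(1) outputs. If there are Θ(u) outputs, Theorem 4.1 stores the processed set at its own information content, even when that set is no longer a Markov field.

### 5.3 Approximate Filter with a Payload

**Background.** A filter is often stored next to other data. Hu et al. [13] showed that an accompanying array can remove the overhead of retrieval with word probes. Here the same effect holds for general membership with bit probes.

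**Corollary 5.3.** Fix 0 < ε < 1 and λ > 0. For every n-set S, the following constructions succeed with probability 1 − O(1/n).

(a) For fixed δ ∈ (0,1/2], a filter with false positive rate at most ε uses (1+δ)nf(ε,λ) + O(log n) bits and O(log(1/δ)) expected probes per query.

(b) Such a filter and any array of N = Θ(n) bits together use nf(ε,λ) + N + O(log n) bits. Each membership query and each array access makes O(1) expected probes.

*Proof.* Use the event A_S^ε from (2), and take r = log n. Conditioned on this event and on T, each θ_x is uniform on [0,τ) or on [τ,1). A comparison therefore reads at most 2/min(τ,1−τ) bits in expectation.

Part (a) is Corollary 3.4 with parameter δ/2. For (b), prepend the array to the tape. The resulting event is N-anchored and has cost N + cost(A_S^ε), so Theorem 3.3 applies with constant h. ∎

By Theorem 4.4, the dependence on δ in (a) is optimal up to a constant factor, and the array in (b) cannot be omitted.

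### 5.4 Random Access Huffman Coding

**Corollary 5.4.** Fix h ≥ 1 and a prefix code with nonempty codewords, known to the decoder. Let a string of N symbols have total code length ℓ, with ℓ + r ≤ hN. It can be stored in ℓ + r bits in polynomial time, with failure probability at most 8·2^{−r} + O_h(1/N). A symbol whose codeword has length ℓ_i is recovered with O(h + ℓ_i log(2h)) expected bit probes.

*Proof.* Put the first bit of the i-th codeword at anchor i. Put its j-th bit, for j ≥ 2, at a tape position reserved for (i,j). These requirements define an N-anchored event of cost ℓ, so Theorem 3.3 applies.

The requirements are affine equations in z. Gaussian elimination counts the solutions and samples one uniformly. The decoder follows the code tree, reading one anchor and ℓ_i − 1 ordinary bits. ∎

## 6 Related Work

### 6.1 Membership Filters

Tables read by XOR go back to the Bloomier Filter [3]. Dietzfelbinger and Pagh [4] obtained relative overhead about e^{−k} with k probes. Their constraints are linear equations, and Corollary 3.4 extends this form of trade-off to arbitrary events.

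Succinct dictionaries [11, 12] achieve very small overhead with a constant number of word probes, which amounts to Θ(log n) bits per query. Viola [5] proved that storing sets of density 1/3 with t worst-case bit probes requires u/2^{O(t)} − O(log u) extra bits. Corollary 5.1 shows that this trade-off disappears for expected probes with free hash functions.

The closest precedent for anchors is augmented retrieval [12, 13]. It stores a given array together with linear constraints over a large field. Our anchors work for arbitrary events and may depend on the rest of the tape. Section 4 extracts them from the sampler itself.

### 6.2 Local Compression and Sampling

Locally decodable source codes have been studied for memoryless sources [7, 9, 21] and for sources with memory [8]. In these works, the number of bit probes grows as the rate approaches the entropy. Viola, Weinstein and Yu [14] store random walks with word probes.

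Horacsek, Lee, Shinkar, Viola and Zhou [10] sample dyadic product distributions with constant locality, using any fixed positive excess of seed bits per symbol. Theorem 4.1 concerns storage and expected probes. It needs no product structure, and its total excess is constant.

Several of our ingredients have earlier sources. Wainwright and Martinian [15] combined a sparse generator matrix with sparse parity checks and used second moments to reach the binary rate-distortion bound at bounded degree. Our table is a variant of that compound construction. The use of isolated solutions to make a second moment tight appears in locked constraint problems [17]. Compressing a sample by hashing into the sampler's random tape appears, without locality, in time-bounded coding theorems [16]. The steps we add are the hypercontractive analysis for arbitrary anchored events and the planting of anchors in arbitrary local samplers.

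## 7 Conclusion

For exact membership in tables of linear size, local samplability is enough to reach the information bound with constant expected probe cost, outside a family of sets of vanishing mass. The stages of a chain can share one table and lose only a constant number of bits in total. At fixed density and error rate, a stand-alone approximate stage cannot do the same. It remains open whether Corollary 5.1 admits a polynomial-time encoder, and what the best probe cost in Theorem 4.1 is when m = o(u).
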